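# A Descent Algorithm for Large-Scale Convex Nonsmooth Minimization in Which Cutting-Plane and Interior-Point Complexities Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear program with $P$ inequalities whose objective contains an additional convex function of $N$ variables, known only through a subgradient oracle. The feasible set is assumed bounded and strictly feasible. We give a deterministic feasible descent method that, started near the analytic center, reaches relative accuracy $\varepsilon$ with $O(N\ln(P/\varepsilon))$ oracle calls and $O(\sqrt P\ln(P/\varepsilon))$ factorizations of a Newton matrix. The first bound is optimal for $\varepsilon\le 1/P$. The second is the classical bound for solving a single linear program by path following. The standard ways of combining cutting planes with interior points multiply $N$ by $\sqrt P$ in one of the two counts. The result holds in exact arithmetic, and it extends to any compact feasible set with a self-concordant barrier.

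**Mathematics Subject Classification.** Primary: 90C25. Secondary: 65K05, 90C51, 90C60.

**Key words:** nonsmooth optimization, large-scale optimization, descent methods, cutting planes, interior-point methods, oracle complexity

## 1. Introduction

We study the cost of solving the problem

$$\text{minimize } F(z)=\langle c,y\rangle+f(x)\quad\text{over all } z=(y,x)\in S\subset R^M\times R^N, \tag{1.1}$$

where $f:R^N\to R$ is convex. An oracle returns $f(x)$ and one arbitrary subgradient of $f$ at $x$, and it may be called only at feasible points. The main case is a bounded polyhedron

$$S=\{(y,x):Ay+Bx\le b\} \tag{1.2}$$

whose $P$ inequalities can be satisfied strictly. All we use is that $S$ is a compact convex set with nonempty interior, equipped with a $\nu$-self-concordant barrier $\Phi$. For (1.2) the logarithmic barrier has $\nu=P$. Let $F^*=\min_S F$ and $V=\max_S F-F^*$. A point $z\in S$ is an *$\varepsilon$-solution* if $F(z)-F^*\le\varepsilon V$.

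Kiwiel [K1] studied (1.1)–(1.2) for $N\ll M$, with two-stage stochastic programming in mind. Such problems have two expensive operations: calling the oracle, which may require solving all the second-stage programs, and working with the large matrix $(A,B)$. His bundle method solves one large quadratic program per oracle call. He proved convergence and pointed out that efficiency would depend on exploiting the constraints shared by consecutive subproblems. This raises the question of how much of the large-scale work can be shared. At best, the whole run would need no more factorizations than one linear program, and no more oracle calls than a problem with $N$ variables.

We show that both goals can be met at once. Put $\Lambda=\ln(16\nu/\varepsilon)$. Starting from an approximate minimizer of $\Phi$, our method finds an $\varepsilon$-solution with at most

$$150(N+2)\Lambda+2\ \text{ oracle calls}\qquad\text{and}\qquad 55\sqrt\nu\,\Lambda\ \text{ factorizations of }\nabla^2\Phi \tag{1.3}$$

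(Theorem 3.7). It needs no Lipschitz constant and no knowledge of $F^*$ or $V$. It also performs $O((\sqrt\nu+N)\Lambda)$ triangular solves and vector operations, and solves as many small convex subproblems. These subproblems cost $\nu\cdot\mathrm{poly}(N,\Lambda)$ real operations in total (Corollary 3.8).

The standard approaches attain one bound in (1.3) at the expense of the other. We omit logarithmic factors in comparing them.

- A cutting-plane method [TKE1], [V1], [LSW1] in the space of $x$ makes $N$ oracle calls. It solves a linear program at every step, so path following [R1] gives $N\sqrt P$ factorizations. Run in the space of $(y,x)$, the same method has a bound of $M+N$ calls.
- Proximal path following [TKC1] makes $\sqrt\nu$ steps, each requiring a proximal point of $f$. Computing these points by cutting planes gives $N\sqrt\nu$ calls.
- The general bounds for proximal bundle methods [K2], [DG1] are powers of $1/\varepsilon$.

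The closest work we know is that of Dong et al. [DJ1]. They combine cutting planes with interior points to minimize sums of low-dimensional functions with a nearly linear number of oracle calls. Their barriers are evaluated by sampling, and only oracle calls are counted. Separate bounds for two oracles are also known for first-order methods when one term has a Lipschitz gradient [L1], [I1], which a barrier does not. We know of no earlier method that attains both bounds in (1.3).

Several ingredients of our method are borrowed. Serious and null steps are used as in [K1]. Information about $f$ is measured by inscribed ellipsoids [TKE1], [Kh1], and the objective enters through a heavily weighted logarithm [R1]. Iterates move a small fraction of the way to a target point, as in conditional gradient and contracting-point methods [DN1]. A cut computed on the way then also cuts off the target, as in in-out separation [BN1]. What is new is a single potential that rises by order $\sqrt\nu$ at each Newton step and by order $\nu/N$ at each oracle call, together with an averaging lemma that lets one call check many Newton steps.

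Section 2 describes the method, Section 3 proves the bounds and discusses their sharpness, and Section 4 concludes.

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. For $z\in\operatorname{int}S$ let $H(z)=\nabla^2\Phi(z)$ and $\|d\|_z=\langle H(z)d,d\rangle^{1/2}$, and let $\|\cdot\|_z^*$ be the dual norm. We use the following standard facts; see [NN1, Chapter 2] and [N1, Chapter 4]. The number $0.038$ is an upper bound for $-\frac14-\ln\frac34$.

**(B1)** If $r=\|e\|_z<1$, then $z+e\in\operatorname{int}S$ and $(1-r)\|\cdot\|_z\le\|\cdot\|_{z+e}\le\|\cdot\|_z/(1-r)$. If $r\le\frac14$, then $\Phi(z+e)\le\Phi(z)+\langle\nabla\Phi(z),e\rangle+0.038$.

**(B2)** Let $\|\nabla\Phi(z)-q\|^*_z\le\frac14$. Then the Newton point $z_+=z-H(z)^{-1}(\nabla\Phi(z)-q)$ satisfies $\|\nabla\Phi(z_+)-q\|^*_{z_+}\le\frac19$. Moreover, $\Phi(z')\ge\Phi(z)+\langle q,z'-z\rangle-0.038$ for all $z'\in\operatorname{int}S$.

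**(B3)** We have $\nu\ge1$ and $\|\nabla\Phi(z)\|_z^*\le\sqrt\nu$. For $z'\in S$ and $\eta\in(0,1]$, we have $\Phi((1-\eta)z'+\eta z)\le\Phi(z)+\nu\ln(1/\eta)$.

**(B4)** If $\|\nabla\Phi(z)\|^*_z\le\frac18$, then $\|z'-z\|_z\le4\nu$ for all $z'\in S$. Indeed, the minimizer of $\Phi$ is within $\frac17$ of $z$ in the norm $\|\cdot\|_z$, and $S$ lies within $\nu+2\sqrt\nu$ of the minimizer in the minimizer's own local norm.

## 2. The Method

We assume given a point $z^1\in\operatorname{int}S$ with

$$\|\nabla\Phi(z^1)\|^*_{z^1}\le\tfrac18. \tag{2.1}$$

The usual preliminary phase of path following [NN1, Chapter 3] finds such a point without any oracle calls.

The objective depends on $z$ only through $(\langle c,y\rangle,x)$. Hence $F(z)=h(Tz)$, where $T$ is a linear map onto $R^m$, $m\le N+1$, and $h$ is convex. One oracle call gives a value and a subgradient of $h$. We choose coordinates in $R^m$ so that

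$$T H(z^1)^{-1}T^{\top}=I. \tag{2.2}$$

Then $T$ maps the unit ball of $\|\cdot\|_{z^1}$ onto $\mathbb B$. Set

$$n=m+1,\qquad\kappa=\nu/n,\qquad\tau=\kappa/40,\qquad\delta=10^{-4}\min\{1,\kappa\}.$$

The linearizations of $h$ will define a polytope $L$ of points $a=(w,u)\in R^m\times R$ that contains

$$K=\{(Tz,u):z\in S,\ F(z)\le u\le F(z^1)\}.$$

We measure the room around a point $a$ by

$$\Theta_L(a)=\min\{-\ln\det X:\ X\succ0,\ a+X\mathbb B\subset L\},$$

with $\Theta_L=+\infty$ outside $\operatorname{int}L$. If $L=\{a:\langle q_i,a\rangle\le\gamma_i \text{ for all } i\}$, the inclusion means that

$$\langle q_i,a\rangle+|Xq_i|\le\gamma_i\quad\text{for all }i. \tag{2.3}$$

Thus $\Theta_L$ is convex and bounded below, and it tends to $+\infty$ at the boundary of $L$. It can only increase when $L$ shrinks.

Given $z\in\operatorname{int}S$, a level $U\in R$ and a polytope $L$, put $\rho_z(d)=(\nu+\|d\|_z^2)^{1/2}$. The direction finding subproblem is to minimize over $(d,u)$ the function

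$$\Psi(d,u)=\Phi(z)+\langle\nabla\Phi(z),d\rangle+\tfrac14\rho_z(d)-\nu\ln(U-u)+\kappa\,\Theta_L(T(z+d),u). \tag{2.4}$$

Its optimal value $W(z,U,L)$ is our potential. This value cannot decrease when $U$ is lowered or $L$ shrinks.

A *$\delta$-solution* is a triple $(d,u,X)$ with the following properties. The *target* $a=(T(z+d),u)$ and the matrix $X\succ0$ satisfy (2.3). The *value* of the triple, which is (2.4) with $-\ln\det X$ in place of $\Theta_L(a)$, is at most $W(z,U,L)+\delta$. A $\delta$-solution defines the step

$$\alpha=\frac1{4\rho_z(d)},\qquad z_+=z+\alpha d,\qquad U_+=U+\alpha(u-U). \tag{2.5}$$

Note that $\alpha\le1/(4\sqrt\nu)$, $\|\alpha d\|_z<\frac14$ and $u<U_+<U$. In particular $z_+\in\operatorname{int}S$, although $z+d$ need not be feasible.

The motivation for (2.5) is as follows. When $z$ moves towards $z+d$, the linearization of $\Phi$ at $z$, evaluated at the fixed endpoint, rises by about $\alpha\|d\|_z^2$. The logarithmic term rises by about $\alpha\nu$. The sum is $\rho_z(d)/4\ge\sqrt\nu/4$, whatever the target is. So changing the target by cuts does not spoil the progress of the Newton steps.

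**Algorithm 2.1.**

*Step 0 (Initialization).* Take $z^1$ satisfying (2.1). Compute $F(z^1)$ and $g^1\in\partial h(Tz^1)$. Set $k=1$ and

$$L^1=\{(w,u):\ |w-Tz^1|_\infty\le4\nu,\ \ F(z^1)-4\nu|g^1|\le u\le F(z^1)\}.$$

*Step 1 (Stopping criterion).* If $L^k$ has no interior point with $u<F(z^k)$, stop.

*Step 2 (Curved search).* Set $z_0=z^k$, $U_0=F(z^k)$ and $j=0$.

- (a) Find a $\delta$-solution $(d_j,u_j,X_j)$ of the subproblem for $(z_j,U_j,L^k)$, with value $\psi_j$. If $\psi_j>\psi_0+\tau$, go to Step 3.
- (b) Compute $\alpha_j$, $z_{j+1}$ and $U_{j+1}$ by (2.5), and increase $j$ by 1. If $j\sqrt\nu\ge8\tau$, go to Step 3. Otherwise return to (a).

*Step 3 (Descent test).* Set $J=j$. Compute $F(z_J)$ and $g^{k+1}\in\partial h(Tz_J)$. If $F(z_J)\le U_J$, set $z^{k+1}=z_J$ (serious step). Otherwise set $z^{k+1}=z^k$ (null step).

*Step 4 (Cut).* Set

$$L^{k+1}=\{(w,u)\in L^k:\ F(z_J)+\langle g^{k+1},w-Tz_J\rangle\le u\}.$$

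Replace $k$ by $k+1$ and return to Step 1.

We add some comments on these rules.

Each iteration calls the oracle once, at an interior point of $S$. Since $J\ge1$, we have $U_J<F(z^k)$, so serious steps decrease $F$. By (B4), (2.2) and the subgradient inequality, $K\subset L^k$ for all $k$.

The subproblem is small once $H(z)$ has been factorized. Call $z$ *centered* if $\|\nabla\Phi(z)-T^\top p\|_z^*\le\frac18$ for some $p\in R^m$. We shall prove that all the points $z_j$ are centered. Let $H(z)=RR^\top$ with $R$ lower triangular, and put $Y=R^{-1}T^\top$ and $Q=Y^\top Y$. Write $R^{-1}\nabla\Phi(z)=Y\hat p+e$ with $Y^\top e=0$. For centered $z$ we have $|e|\le\frac18$. Let $\beta=(\frac1{16}-|e|^2)^{1/2}$. By the Cauchy–Schwarz inequality, the minimum of $\langle\nabla\Phi(z),d\rangle+\frac14\rho_z(d)$ subject to $Td=v$ equals

$$\langle\hat p,v\rangle+\beta\sigma(v),\qquad\text{where }\sigma(v)=(\nu+\langle Q^{-1}v,v\rangle)^{1/2}.$$

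It is attained at $R^\top d=YQ^{-1}v-\sigma(v)e/\beta$. Up to the constant $\Phi(z)$, the subproblem therefore becomes

$$\text{minimize }\ \langle\hat p,w-Tz\rangle+\beta\sigma(w-Tz)-\nu\ln(U-u)-\kappa\ln\det X\quad\text{subject to (2.3)}. \tag{2.6}$$

This problem has $n(n+3)/2$ variables and $2n+k-1$ constraints, whatever $M$ and $P$ are.

By a *factorization* we mean evaluating $\Phi$, $\nabla\Phi$ and $H$ at one point and computing $R$ with the variables $x$ ordered last. This ordering is natural, since a smooth $f$ would in general make that block of the Newton matrix dense. With it, the columns of $R^{-1}$ that belong to $x$ involve only the last $N\times N$ block of $R$. Forming (2.6) and recovering $d$ thus take three large triangular solves and $O(M+N^3)$ other operations. We keep the factorization at $z^k$ during null steps.

## 3. Convergence

We first analyze one subproblem, then one iteration, and finally bound the total rise of the potential.

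Call $(z,U,L)$ *admissible* if $z$ is centered and $L$ has an interior point with $u<U$.

**Lemma 3.1.** *Let $(z,U,L)$ be admissible and $W=W(z,U,L)$. Then (2.4) has a minimizer $(d_*,u_*)$. Let $a_*=(w_*,u_*)$ be its target, and put $\alpha_*=1/(4\rho_z(d_*))$ and $t=\nu/(U-u_*)$. There is $p\in R^m$ such that*

$$T^\top p=\nabla\Phi(z)+\alpha_*H(z)d_*,\qquad \|\nabla\Phi(z)-T^\top p\|^*_z<\tfrac14, \tag{3.1}$$

*and the convex function*

$$C(a)=\kappa\Theta_L(a)-\kappa\Theta_L(a_*)+\langle p,w-w_*\rangle+t(u-u_*)$$

*is nonnegative. If $(d,u)$ has target $a\in\operatorname{int}L$ and $u<U$, then*

$$\Psi(d,u)=W+\tfrac18\rho_z(d)\,|s(d)-s(d_*)|^2+\nu(r-1-\ln r)+C(a), \tag{3.2}$$

*where $s(d)=(\sqrt\nu,H(z)^{1/2}d)/\rho_z(d)$ and $r=(U-u)/(U-u_*)$. Finally, for all $a=(w,u)\in\operatorname{int}L$ and $U'>u$,*

$$\Phi(z)+\langle p,w-Tz\rangle-\nu\ln(U'-u)+\kappa\Theta_L(a)\ \ge\ W-\nu\alpha_*+C(a)+t(U-U'). \tag{3.3}$$

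*Proof.* Since $z$ is centered, there is $p'$ with

$$\langle\nabla\Phi(z),d\rangle+\tfrac14\rho_z(d)\ge\langle p',Td\rangle+\tfrac18\rho_z(d)\quad\text{for all }d.$$

On the domain of $\Psi$, both $Td$ and $u$ are bounded. Hence $\Psi$ has compact level sets, and a minimizer exists. The optimality conditions give $p$ satisfying (3.1) and $-(p,t)\in\kappa\,\partial\Theta_L(a_*)$. The latter says that $C\ge0$.

Subtract from each term of $\Psi$ its linearization at the minimizer, using the subgradient $-(p,t)$ for the last term. These linearizations sum to the constant $W$. Since $s(d)$ and $s(d_*)$ are unit vectors, the remainder of $\frac14\rho_z$ is

$$\tfrac14\rho_z(d)\bigl(1-\langle s(d),s(d_*)\rangle\bigr)=\tfrac18\rho_z(d)|s(d)-s(d_*)|^2.$$

The other remainders are $\nu(r-1-\ln r)$ and $C(a)$. This proves (3.2).

Next, $\frac14\rho_z(d_*)=\alpha_*(\nu+\|d_*\|_z^2)$, so (3.1) gives

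$$W=\Phi(z)+\langle p,w_*-Tz\rangle+\nu\alpha_*-\nu\ln(U-u_*)+\kappa\Theta_L(a_*).$$

Convexity of $-\ln$ gives

$$-\nu\ln(U'-u)\ge-\nu\ln(U-u_*)+t(u-u_*)+t(U-U').$$

These two relations and the definition of $C$ yield (3.3). ∎

We now show that every Newton step raises the potential by order $\sqrt\nu$.

**Lemma 3.2.** *Let $(z,U,L)$ be admissible, and let $z_+$, $U_+$ be obtained by (2.5) from a $\delta$-solution. Then $(z_+,U_+,L)$ is admissible and*

$$W(z_+,U_+,L)\ge W(z,U,L)+\sqrt\nu/8.$$

*Proof.* (i) Each of the last three terms in (3.2) is nonnegative, and hence at most $\delta\le10^{-4}$. Therefore $|s(d)-s(d_*)|\le0.03$ and $r\ge0.98$. Since $s(d)=4\alpha(\sqrt\nu,H(z)^{1/2}d)$, we obtain

$$\sqrt\nu\,|\alpha-\alpha_*|\le0.0075,\qquad\|\alpha d-\alpha_*d_*\|_z\le0.0075. \tag{3.4}$$

(ii) The point $z_+$ is the Newton point in (B2) for $q=\nabla\Phi(z)+\alpha H(z)d$. By (3.1) and (3.4), $\|q-T^\top p\|_z^*\le0.0075$. So (B1) and (B2) give

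$$\|\nabla\Phi(z_+)-T^\top p\|^*_{z_+}\le\tfrac19+\tfrac43\cdot0.0075<\tfrac18. \tag{3.5}$$

Thus $z_+$ is centered. The old target lies in $\operatorname{int}L$ and has $u<U_+$, so the new triple is admissible.

(iii) Let $\Psi_+$ be the objective of the new subproblem, and let $(d',u')$ be in its domain. By (3.5) and the Cauchy–Schwarz inequality,

$$\langle\nabla\Phi(z_+)-T^\top p,d'\rangle+\tfrac14\rho_{z_+}(d')\ge\tfrac14\rho_{z_+}(d')-\tfrac18\|d'\|_{z_+}\ge\tfrac{\sqrt3}8\sqrt\nu\ge\tfrac15\sqrt\nu.$$

Apply (3.3) with $a=(T(z_++d'),u')$ and $U'=U_+$. Since $t(U-U_+)=\nu\alpha r$, we get

$$\Psi_+(d',u')\ge W+\tfrac15\sqrt\nu+\bigl[\Phi(z_+)-\Phi(z)-\langle T^\top p,z_+-z\rangle\bigr]+\nu(\alpha r-\alpha_*).$$

By convexity and (3.1), the bracket is at least $-\frac1{16}\ge-\frac1{16}\sqrt\nu$. By (3.4), $r\ge0.98$ and $\nu\alpha\le\sqrt\nu/4$, the last term is at least $-0.0125\sqrt\nu$. Finally, $0.2-0.0625-0.0125=\frac18$. ∎

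The point $z^1$ is centered by (2.1). By induction, all the subproblems of Algorithm 2.1 are admissible.

The next lemma is the geometric inequality behind the method of inscribed ellipsoids [TKE1], [Kh1]. We include a proof because we need to know the center of the larger ellipsoid.

**Lemma 3.3.** *Let $L'\subset L$ be polytopes, $\bar a\in(\operatorname{int}L)\setminus L'$ and $a\in\operatorname{int}L'$. Then*

$$2\,\Theta_L\bigl(\tfrac12(\bar a+a)\bigr)\le\Theta_L(\bar a)+\Theta_{L'}(a)-\ln\tfrac{10}9.$$

*Proof.* The inequality is invariant under affine changes of coordinates. By simultaneous diagonalization and scaling of the axes, we may assume that the ellipsoids defining $\Theta_L(\bar a)$ and $\Theta_{L'}(a)$ are $-a+D\mathbb B$ and $a+D^{-1}\mathbb B$, with $D$ positive diagonal. We must then find $X\succ0$ with $X\mathbb B\subset L$ and $\det X\ge\sqrt{10/9}$.

Both ellipsoids lie in $L$, so the support function $\chi$ of $L$ satisfies

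$$\chi(q)+\langle a,q\rangle\ge|Dq|,\qquad\chi(q)-\langle a,q\rangle\ge|D^{-1}q|.$$

Adding these gives $\chi(q)\ge\frac12|(D+D^{-1})q|$. Multiplying them gives $\chi(q)^2\ge|q|^2+\langle a,q\rangle^2$. So $X\mathbb B\subset L$ both for $X=\frac12(D+D^{-1})$ and for $X=(I+aa^\top)^{1/2}$.

If some entry of $D$ exceeds $\frac32$, the first matrix has determinant at least $\frac{13}{12}>\sqrt{10/9}$. Otherwise we use $\bar a=-a\notin a+D^{-1}\mathbb B$, which gives $2|Da|>1$ and hence $|a|>\frac13$. The second matrix then has determinant greater than $\sqrt{10/9}$. ∎

A null step discards a whole search, and its cut is only known to remove an average of the targets used in that search. We show that this average nearly minimizes the function $C$ of the *first* subproblem of the search.

Fix an iteration $k$. For $0\le j<J$ let $a_j=(w_j,u_j)$ be the $j$-th target, and define

$$\pi_j=\prod_{l=j+1}^{J-1}(1-\alpha_l),\qquad\Omega=\sum_{j<J}\pi_j\alpha_j,\qquad\bar a=\frac1\Omega\sum_{j<J}\pi_j\alpha_ja_j.$$

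By (2.5), $(Tz_{j+1},U_{j+1})=(1-\alpha_j)(Tz_j,U_j)+\alpha_ja_j$. Hence $0<\Omega<1$ and

$$(Tz_J,U_J)=(1-\Omega)\,(Tz^k,F(z^k))+\Omega\,\bar a. \tag{3.6}$$

Write $W^k=W(z^k,F(z^k),L^k)$.

**Lemma 3.4.** *Let $C$ be the function of Lemma 3.1 for the triple $(z^k,F(z^k),L^k)$. Then $C(\bar a)\le3\tau+\delta$.*

*Proof.* If $J=1$, then $\bar a=a_0$, and (3.2) gives $C(\bar a)\le\delta$.

Let $J\ge2$. Then $\sqrt\nu<8\tau$ by Step 2(b), so $\nu\alpha_*\le\sqrt\nu/4<2\tau$. With $p$ from Lemma 3.1, put

$$\varphi(z)=\Phi(z)-\Phi(z_0)-\langle T^\top p,z-z_0\rangle.$$

We have $\varphi(z_0)=0$, and $\varphi\ge-0.038$ by (3.1) and (B2).

Fix $j<J$. Step 2(a) gives $\psi_j\le\psi_0+\tau\le W^k+\tau+\delta$. On the other hand,

$$\Phi(z_j)+\langle\nabla\Phi(z_j),d_j\rangle=\Phi(z_0)+\langle p,w_j-Tz_0\rangle+\varphi(z_j)+\langle\nabla\varphi(z_j),d_j\rangle.$$

We use this identity and (3.3), with $a=a_j$ and $U'=U_j\le U_0$, to bound $\psi_j$ from below. Comparing the two bounds and using $\nu\alpha_*<2\tau$, we find

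$$3\tau+\delta-C(a_j)\ge\varphi(z_j)+\langle\nabla\varphi(z_j),d_j\rangle+\tfrac14\rho_{z_j}(d_j).$$

Multiply by $\alpha_j$. We have $\frac14\alpha_j\rho_{z_j}(d_j)=\frac1{16}$, and (B1) gives

$$\alpha_j\langle\nabla\varphi(z_j),d_j\rangle\ge\varphi(z_{j+1})-\varphi(z_j)-0.038.$$

Therefore

$$\alpha_j\bigl(3\tau+\delta-C(a_j)\bigr)\ge\varphi(z_{j+1})-(1-\alpha_j)\varphi(z_j)+0.0245.$$

Now multiply by $\pi_j$ and sum over $j$. The terms in $\varphi$ telescope to $\varphi(z_J)$. Since $\pi_{J-1}=1$ and $\pi_{J-2}\ge\frac34$,

$$\sum_{j<J}\pi_j\alpha_j\bigl(3\tau+\delta-C(a_j)\bigr)\ge-0.038+1.75\cdot0.0245>0.$$

Convexity of $C$ completes the proof. ∎

We can now show that every oracle call raises the potential by order $\nu/n$.

**Lemma 3.5.** *Suppose the algorithm does not stop in iterations $1,\dots,k+1$. Then $W^{k+1}\ge W^k+\kappa/50$. If step $k$ is serious, then also $W^{k+1}\ge W^k+\sqrt\nu/8$.*

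*Proof.* (i) Suppose the step is serious. Since $F(z_J)\le U_J$ and $L^{k+1}\subset L^k$, Lemma 3.2 gives

$$W^{k+1}\ge W(z_J,U_J,L^k)\ge W^k+J\sqrt\nu/8.$$

If the search ended in Step 2(b), then $J\sqrt\nu/8\ge\tau$. If it ended in Step 2(a), then

$$W(z_J,U_J,L^k)\ge\psi_J-\delta>W^k+\tau-\delta.$$

In both cases the rise is at least $\tau-\delta\ge\kappa/50$.

(ii) Suppose the step is null. The affine function

$$(w,u)\mapsto F(z_J)+\langle g^{k+1},w-Tz_J\rangle-u$$

is positive at $(Tz_J,U_J)$. It is nonpositive at $(Tz^k,F(z^k))$ by the subgradient inequality. By (3.6) it is positive at $\bar a$, so $\bar a\notin L^{k+1}$.

Let $C$ be as in Lemma 3.4, and put $C'=C+\kappa(\Theta_{L^{k+1}}-\Theta_{L^k})$ on $\operatorname{int}L^{k+1}$. Since $C-\kappa\Theta_{L^k}$ is affine, Lemma 3.3 gives, for every $a\in\operatorname{int}L^{k+1}$,

$$0\le2\,C\bigl(\tfrac12(\bar a+a)\bigr)\le C(\bar a)+C'(a)-\kappa\ln\tfrac{10}9.$$

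By Lemma 3.4, $C'(a)\ge(0.105-0.0751)\kappa\ge\kappa/50$. The first subproblem of iteration $k+1$ differs from that of iteration $k$ only in its polytope. So, by (3.2), its objective at any point with target $a$ is at least $W^k+C'(a)$. ∎

It remains to show that the potential cannot rise far while $z^k$ is inaccurate.

**Lemma 3.6.** *If $\Delta=F(z^k)-F^*>0$, then the algorithm does not stop in iteration $k$, and*

$$W^k-W^1\le3\nu\ln(16\nu V/\Delta).$$

*Proof.* (i) Let $\bar z$ solve (1.1), and put

$$\eta=\frac{\Delta}{4V},\qquad z^\circ=(1-\eta)\bar z+\eta z^1,\qquad u^\circ=F^*+2\eta V,\qquad a^\circ=(Tz^\circ,u^\circ).$$

If $\|e\|_{z^1}\le1$, then $z^1+e\in S$. Hence $z^\circ+\eta e\in S$ and $F(z^\circ+\eta e)\le F^*+\eta V$. In view of (2.2),

$$\{(w,u):|w-Tz^\circ|\le\eta,\ |u-u^\circ|\le\eta V\}\subset K\subset L^k. \tag{3.7}$$

Since $F(z^k)-u^\circ=2\eta V>0$, the algorithm does not stop. Moreover, $\Theta_{L^k}(a^\circ)\le n\ln(1/\eta)-\ln V$.

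(ii) Apply (3.3) with $a=a^\circ$ and $U'=U=F(z^k)$. Using (3.1) and (B2), we get

$$W^k\le\Phi(z^\circ)+0.038+\tfrac14\sqrt\nu-\nu\ln(2\eta V)+\kappa\Theta_{L^k}(a^\circ).$$

By (B3) and $0.038+\frac14\sqrt\nu\le\nu\ln2$, this yields

$$W^k\le\Phi(z^1)+3\nu\ln(1/\eta)-(\nu+\kappa)\ln V. \tag{3.8}$$

(iii) Since $Tz^1+\mathbb B\subset TS$, the subgradient inequality gives $|g^1|\le V$. So $F(z^1)-u\le4\nu V$ on $L^1$. If $a+X\mathbb B$ lies in the box $L^1$, the norms of the rows of $X$ are at most the half-widths of the box. Hadamard's inequality then gives $\det X\le(4\nu)^nV$. Also, $\langle\nabla\Phi(z^1),d\rangle+\frac14\rho_{z^1}(d)\ge0$ by (2.1). Hence

$$W^1\ge\Phi(z^1)-2\nu\ln(4\nu)-(\nu+\kappa)\ln V.$$

Subtracting this from (3.8) gives $W^k-W^1\le3\nu\ln(4V/\Delta)+2\nu\ln(4\nu)$, which implies the claim. ∎

Lemmas 3.5 and 3.6 give our main result.

**Theorem 3.7.** *Let $S$ be a compact convex set with nonempty interior and a $\nu$-self-concordant barrier. Let $f:R^N\to R$ be convex, and let $z^1$ satisfy (2.1). Then Algorithm 2.1 generates interior points of $S$ with nonincreasing objective values, stops only at a solution, and satisfies*

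$$F(z^k)-F^*\le16\,\nu V\exp\Bigl(-\frac{k-1}{150(N+2)}\Bigr). \tag{3.9}$$

*For every $\varepsilon\in(0,1)$, with $\Lambda=\ln(16\nu/\varepsilon)$, it produces an $\varepsilon$-solution after at most $150(N+2)\Lambda+2$ oracle calls and at most $55\sqrt\nu\,\Lambda$ factorizations.*

*Proof.* Feasibility and descent were noted in Section 2, and Lemma 3.6 shows that the algorithm stops only at a solution. If $z^k$ is not optimal, Lemma 3.5 gives $W^k-W^1\ge(k-1)\nu/(50n)$. Together with Lemma 3.6 and $n\le N+2$, this proves (3.9).

If $z^1$ is an $\varepsilon$-solution, there is nothing more to prove. Otherwise let $k$ be the last index with $F(z^k)-F^*>\varepsilon V$, so that $z^{k+1}$ is an $\varepsilon$-solution. Then $W^k-W^1\le3\nu\Lambda$. By Lemma 3.5, $k\le1+150n\Lambda$, and at most $24\sqrt\nu\Lambda$ of the first $k-1$ steps are serious. The number of oracle calls is $k+1$.

Iterations $1,\dots,k$ need a factorization at $z^1$ and one after each of those serious steps. In addition, each search needs one at every $z_j$ with $1\le j<8\tau/\sqrt\nu=\sqrt\nu/(5n)$. The total is at most

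$$1+24\sqrt\nu\Lambda+(1+150n\Lambda)\frac{\sqrt\nu}{5n}\le55\sqrt\nu\Lambda,$$

because $\Lambda\ge\ln16$. ∎

Next we check that no large cost is hidden in the subproblems. We count arithmetic operations, comparisons, square roots and logarithms of real numbers as single operations.

**Corollary 3.8.** *The iterations counted in Theorem 3.7 involve $O((\sqrt\nu+N)\Lambda)$ triangular solves and subproblems (2.6). For given $\varepsilon$, $\delta$-solutions of all these subproblems can be found in $\nu\cdot\mathrm{poly}(N,\Lambda)$ operations.*

*Proof.* Each iteration has at most $1+\sqrt\nu/(5n)$ subproblems, which gives the first claim.

For the second we use the standard estimate for the ellipsoid method [NY1]. Let a convex function of $\ell$ variables have its domain in a known ball of radius $r_1$. Suppose it is within $\Gamma\ge\delta$ of its infimum on some ball of radius $r_0$. Then $O(\ell^2\ln(2r_1\Gamma/(r_0\delta)))$ steps find a $\delta$-minimizer, and each step needs one value and subgradient or one separating hyperplane.

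Rescale $F$ and $u$ so that $|g^1|=1\le V$. This changes (2.4) only by a constant. Consider (2.6) at the point $z_j$ of iteration $k$, as a problem in $(a,X)$. Since $L^k\subset L^1$, we may take $r_1=O(n\nu)$.

By Lemma 3.2 and the proof of Theorem 3.7, $z_j$ is reached from $z^1$ by a chain of $i=O(\sqrt\nu\Lambda)$ steps (2.5). We have $\langle Q^{-1}v,v\rangle=\min\{\|d\|^2_{z_j}:Td=v\}$, so (B1) and (2.2) give $Q^{-1}\preceq(4/3)^{2i}I$. Also $|\langle\hat p,v\rangle|\le\sqrt\nu\,\sigma(v)$ by (B3). Thus the first two terms of (2.6) are at most $(4/3)^i\mathrm{poly}(n,\nu)$ in absolute value on $L^1$. The sum of the last two terms is at least $-2\nu\ln(4\nu)$.

By (3.7), $L^k$ contains a ball of radius $\eta>\varepsilon/4$ on which $u\le U_0-\eta$. Let $\underline u$ be the least value of $u$ on $L^k$, and let $\theta=(3/4)^j$. By (2.5), $U_j-\underline u\ge\theta(U_0-\underline u)$. Shrink the ball by the factor $\theta$ towards a point of $L^k$ with $u=\underline u$. This gives a ball in $L^k$ of radius $\theta\eta$, with center $a'$ say, on which $u\le U_j-\theta\eta$.

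All pairs $(a,X)$ within distance $r_0=\theta\eta/8$ of $(a',\frac12\theta\eta I)$ are feasible. On them the last two terms of (2.6) sum to at most $2\nu\ln(1/r_0)$. Hence $\ln(2r_1\Gamma/(r_0\delta))=O(\sqrt\nu\Lambda+\ln n)$.

Since $\ell=O(n^2)$ and there are $O(n\Lambda)$ constraints, one subproblem costs $\sqrt\nu\cdot\mathrm{poly}(N,\Lambda)$ operations. Multiplying by the number of subproblems completes the proof. ∎

For the polyhedron (1.2) and fixed $N$, the total cost of the subproblems is thus linear in $P$ up to logarithmic factors. In a two-stage stochastic linear program with a finite-valued recourse function and finitely many scenarios, an oracle call is one pass through the scenarios. The method then needs $O(N\Lambda)$ passes and $O(\sqrt P\Lambda)$ first-stage factorizations, however many scenarios there are.

We end this section with the sharpness of (1.3). When $S$ is a cube, every deterministic method needs $\Omega(N\ln(1/\varepsilon))$ oracle calls in the worst case, for all $\varepsilon$ below an absolute constant [NY1]. The first bound is therefore optimal up to a constant factor for $\varepsilon\le1/P$.

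The second bound is optimal in the same range among methods that start at the analytic center and make one step of local length at most $\frac14$ per factorization of the logarithmic barrier (cf. [NT1]). To see this, take $S=[0,1]^{P/2}$ and let $F$ be the sum of the coordinates. At the center, $\Phi=\frac P2\ln4$. At any $\varepsilon$-solution, $\Phi\ge\frac P2\ln(1/\varepsilon)$ by the inequality of arithmetic and geometric means. By (B1) and (B3), one step raises $\Phi$ by at most $\sqrt P/4+0.038$. So $\Omega(\sqrt P\ln(1/(4\varepsilon)))$ steps are needed even when $f$ is linear. We claim no lower bound for methods that take longer steps.

## 4. Conclusions

Over a compact set with a self-concordant barrier, adding a black-box convex function of $N$ variables to a linear objective does not change the order of the classical bound on Newton factorizations. At the same time, that function need only be queried at the rate of an optimal cutting-plane method in dimension $N$. Both bounds are attained by one feasible descent method with serious and null steps.

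The analysis assumes an exact oracle and exact arithmetic. We have not optimized the constants or tested the method numerically. Unlike the algorithm of [K1], which stores at most $N+2$ subgradients, ours keeps all $O(N\Lambda)$ cuts. We do not know whether both bounds can be attained with only $N+2$ stored cuts.
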